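\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{A Short Proof of Core Separation for 2-Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cooperative \(2\)-matching game, a coalition earns the maximum weight of a \(b\)-matching on its members, for nonnegative edge weights and capacities \(b\le 2\). Sanit\`a and Verberk proved that the core of such a game can be separated in polynomial time and has a compact extended formulation. We give simpler proofs of both results. Separation reduces to evaluating the game itself and one more \(2\)-matching game, obtained by attaching pendant edges and triangles to the players. The extended formulation uses one auxiliary graph and has size \(O((n+m)^2)\), for \(n\) players and \(m\) edges.
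\end{abstract}

\section{Introduction}

This note concerns a capacitated version of the matching games that go back to Shapley and Shubik~\cite{SS}. Let \(G=(N,E)\) be a simple graph with \(n\) vertices and \(m\) edges, with weights \(w\in\R^E_{\ge0}\) and capacities \(b\in\Z^N_{\ge0}\). A \emph{\(b\)-matching} is a set \(M\subseteq E\) that has at most \(b_i\) edges at each vertex \(i\). We write \(V(M)\) for the set of vertices covered by \(M\), and \(x(A)=\sum_{a\in A}x_a\) for any vector \(x\). The \emph{\(b\)-matching game} on \((G,b,w)\) has the vertices as players, and gives a coalition \(S\subseteq N\) the value
\[
  \nu(S)=\max\{w(M): M \text{ is a \(b\)-matching in } G[S]\}.
\]
It is a \emph{\(2\)-matching game} if \(b_i\le2\) for every player \(i\).

The \emph{core} is the set of allocations \(p\in\R^N\) with
\begin{equation}\label{eq:core}
  p(N)=\nu(N),\qquad p(S)\ge\nu(S)\quad\text{for all } S\subseteq N.
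\end{equation}
By \emph{separating over the core} we mean the following task, for rational \(w\) and \(p\):
\begin{center}
\emph{Given \((G,b,w)\) and \(p\), return a coalition whose constraint in \eqref{eq:core} fails, or report that there is none.}
\end{center}

For \(b=1\), the only inequalities that matter are those of single vertices and single edges~\cite{SS,DIN}. For \(b=3\), core membership is co-NP-complete, as shown by Bir\'o, Kern, Paulusma and Wojuteczky~\cite{BKPW}. The same authors proposed a polynomial-time separation algorithm for \(b\le2\). Sanit\`a and Verberk~\cite{SV} found a gap in its treatment of paths, and closed it by solving a cycle ratio problem in each of \(O(n^4)\) auxiliary graphs. From these graphs they also derived an extended formulation with \(O(n^4m^2)\) constraints.

A closely related result is due to Ebert and Ellerbrock~\cite[Theorem~3.1]{EE}. For \(b\le2\), they show that minimizing \(p(S)-\nu(S)\) over the coalitions outside a given linear subspace is polynomially equivalent to the shortest non-zero cycle problem, by way of a matching problem with a side constraint. The idea of expressing a coalition's excess through the weight of a matching is therefore not new. We rely on the account of their work in~\cite[Section~6]{AC}, and have not compared their construction with ours in detail.

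\paragraph{Our results}
We first give a short proof of the separation theorem of~\cite{SV}, in the following form.

\begin{theorem}\label{thm:sep}
For rational \(w\) and \(p\), one can separate over the core of a \(2\)-matching game in strongly polynomial time. It suffices to compute two maximum-weight \(b\)-matchings: one in \(G\), and one in a graph with at most \(3n\) vertices, at most \(m+3n\) edges, and capacities at most \(2\).
\end{theorem}

The proof handles all coalitions at once. It needs no decomposition into paths and cycles, no ratio problem and no enumeration of end vertices. Its only tool is the algorithm that evaluates \(\nu\), which~\cite{BKPW,SV} also need in order to test \(p(N)=\nu(N)\).

We then reprove the second theorem of~\cite{SV}, with a smaller formulation.

\begin{theorem}\label{thm:ext}
The core of a \(2\)-matching game is the projection of an explicit linear system with \(O((n+m)^2)\) variables and constraints.
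\end{theorem}

Here a single graph replaces the \(O(n^4)\) auxiliary graphs. The only outside fact used is that a pointed polyhedral cone is generated by its extreme rays. The proofs of the two theorems are independent.

\section{Separating over the Core}\label{sec:sep}

The value function is computed by the following classical result.

\begin{theorem}[Edmonds~\cite{Edm}; see {\cite[Chapter~33]{Sch}}]\label{thm:edm}
Given a simple graph with nonnegative integer vertex capacities \(b\) and rational edge weights, a \(b\)-matching of maximum weight can be found in strongly polynomial time.
\end{theorem}

\paragraph{Separation in \cite{BKPW} and \cite{SV}}
An edge set must pay \(p_i\) once for each vertex \(i\) it covers, whether it has one or two edges there. Both papers move half of \(p_i\) to each edge at \(i\). This charges a cycle correctly, but undercharges the ends of a path. Paths therefore need their own treatment, which in~\cite{SV} means guessing both ends and, at an end of capacity one, also the incident edge.

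\paragraph{Our separation}
We leave the weights of \(G\) as they are, and instead give a reward of \(p_i\) when \(i\) is \emph{not} covered. For \(b_i=2\), a loop of weight \(p_i\) at \(i\) would do this, since it takes up both units of capacity. (Edmonds and Johnson~\cite{EJ} use loops in a similar way to express parity conditions.) To keep the graph simple, we use a triangle in place of the loop.

Given \(p\ge0\), let \(G^+\) arise from \(G\) by attaching to each player \(i\) a \emph{gadget}, namely
\begin{itemize}
  \item nothing, if \(b_i=0\);
  \item a pendant edge \(ii'\), if \(b_i=1\);
  \item a triangle \(ii',\,ii'',\,i'i''\), if \(b_i=2\).
\end{itemize}
All edges in the gadget of \(i\) get weight \(p_i\), and we extend \(b\) by giving every new vertex capacity \(1\). See Figure~\ref{fig:gadget}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[circ/.style={circle,draw,minimum size=6mm,inner sep=0pt},
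                    sel/.style={line width=2.2pt}]
  \begin{scope}
    \node[circ] (a) at (0,0) {\(i\)};
    \node[circ] (a1) at (0,1.2) {\(i'\)};
    \draw[sel] (a)--(a1);
    \draw (a)--(-.5,-.7); \draw (a)--(.5,-.7);
    \node at (0,-1.15) {\small \(b_i=1,\ i\notin V(M)\)};
  \end{scope}
  \begin{scope}[xshift=3.5cm]
    \node[circ] (b) at (0,0) {\(i\)};
    \node[circ] (b1) at (0,1.2) {\(i'\)};
    \draw (b)--(b1);
    \draw[sel] (b)--(-.5,-.7); \draw (b)--(.5,-.7);
    \node at (0,-1.15) {\small \(b_i=1,\ i\in V(M)\)};
  \end{scope}
  \begin{scope}[xshift=7cm]
    \node[circ] (c) at (0,0) {\(i\)};
    \node[circ] (c1) at (-.7,1.2) {\(i'\)};
    \node[circ] (c2) at (.7,1.2) {\(i''\)};
    \draw[sel] (c)--(c1); \draw[sel] (c)--(c2); \draw (c1)--(c2);
    \draw (c)--(-.5,-.7); \draw (c)--(.5,-.7);
    \node at (0,-1.15) {\small \(b_i=2,\ i\notin V(M)\)};
  \end{scope}
  \begin{scope}[xshift=10.5cm]
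    \node[circ] (d) at (0,0) {\(i\)};
    \node[circ] (d1) at (-.7,1.2) {\(i'\)};
    \node[circ] (d2) at (.7,1.2) {\(i''\)};
    \draw (d)--(d1); \draw (d)--(d2); \draw[sel] (d1)--(d2);
    \draw[sel] (d)--(-.5,-.7); \draw (d)--(.5,-.7);
    \node at (0,-1.15) {\small \(b_i=2,\ i\in V(M)\)};
  \end{scope}
\end{tikzpicture}
\caption{The gadgets, with chosen edges in bold. Covering \(i\) by edges of \(G\) loses exactly one gadget edge.}
\label{fig:gadget}
\end{figure}

\begin{lemma}\label{lem:gadget}
Let \(p\ge0\), and let \(M\) be a \(b\)-matching in \(G\). The largest weight of a \(b\)-matching \(M^+\) in \(G^+\) with \(M^+\cap E=M\) is
\[
  w(M)-p(V(M))+\sum_{i\in N}b_ip_i .
\]
\end{lemma}

\begin{proof}
The gadgets are vertex-disjoint and \(p\ge0\), so we add as many edges as possible from each gadget separately. In a triangle, \(i'i''\) alone can always be added, and the only way to take more than one edge is to take \(ii'\) and \(ii''\). Hence at most \(b_i\) edges of the gadget of \(i\) can be added, and adding \(b_i\) of them uses the whole capacity of \(i\). It follows that the largest number is \(b_i\) if \(i\notin V(M)\), and \(b_i-1\) if \(i\in V(M)\). Each of these edges weighs \(p_i\).
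\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Compute \(\nu(N)\) by Theorem~\ref{thm:edm}. Return \(N\) if \(p(N)\ne\nu(N)\), and return \(\{i\}\) if some \(p_i<0\). Otherwise, compute a maximum-weight \(b\)-matching \(M^+\) in \(G^+\), and put \(M=M^+\cap E\) and \(S=V(M)\). By Lemma~\ref{lem:gadget}, \(M\) maximizes \(w(M)-p(V(M))\) over the \(b\)-matchings in \(G\). So for every coalition \(T\), with a maximum-weight \(b\)-matching \(M_T\) in \(G[T]\),
\[
  \nu(T)-p(T)\;\le\; w(M_T)-p(V(M_T))\;\le\; w(M)-p(S)\;\le\;\nu(S)-p(S).
\]
Thus \(p\) is in the core if \(w(M)\le p(S)\), and otherwise \(S\) is a most violated coalition.
\end{proof}

\section{Compact Extended Formulation}\label{sec:ext}

Edge costs \(c\) on an undirected graph are \emph{conservative} if \(c(C)\ge0\) for every cycle \(C\). Paths and cycles do not repeat vertices, and we identify them with their edge sets. As in~\cite{SV}, we describe the core by conservative costs and then describe conservative costs by a linear system.

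If \(b_i=0\), deleting the edges at \(i\) and setting \(b_i=1\) does not change \(\nu\). So assume that \(b_i\in\{1,2\}\) for all \(i\). Let \(H\) be the graph \(G\) together with a new vertex \(r\) adjacent to all of \(N\). Put \(W=w(E)\) and
\begin{equation}\label{eq:costs}
  q_i=\begin{cases}p_i/2,&\text{if } b_i=2,\\ W,&\text{if } b_i=1,\end{cases}
  \qquad
  \begin{aligned}
    c_{ij}&=q_i+q_j-w_{ij} &&\text{for } ij\in E,\\
    c_{ri}&=p_i-q_i &&\text{for } i\in N.
  \end{aligned}
\end{equation}
The costs \(c\) are affine in \(p\). The passage to paths and cycles and the halving of \(p_i\) come from~\cite{BKPW}, and closing a path into a cycle comes from~\cite{SV}. The vertex \(r\) closes all paths at once, and the penalty \(W\) takes care of the vertices of capacity one.

\begin{lemma}\label{lem:apex}
Let \(p\ge0\). Then \(p(S)\ge\nu(S)\) for all \(S\subseteq N\) if and only if the costs \eqref{eq:costs} are conservative on \(H\).
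\end{lemma}

\begin{proof}
As \(C\) runs through the cycles of \(H\), the set \(Q=C\cap E\) runs through the cycles and the nonempty paths of \(G\). A vertex \(i\) contributes \(q_i+(p_i-q_i)=p_i\) to \(c(C)\) if it has degree one in \(Q\), and \(2q_i\) if it has degree two. Let \(I\) be the set of vertices with capacity one and degree two in \(Q\). Then
\[
  c(C)=p(V(Q)\setminus I)+2W|I|-w(Q).
\]
This is nonnegative if \(I\neq\emptyset\), while \(I=\emptyset\) says that \(Q\) is a \(b\)-matching. So \(c\) is conservative if and only if \(p(V(Q))\ge w(Q)\) for every path or cycle \(Q\) that is a \(b\)-matching. These inequalities follow from the coalition inequalities, since \(\nu(V(Q))\ge w(Q)\). Conversely, summing them over the components of a maximum-weight \(b\)-matching in \(G[S]\) and using \(p\ge0\) gives \(p(S)\ge\nu(S)\).
\end{proof}

The next lemma is known in substance. It is a dual form of Seymour's description of the cone of cycles~\cite{Sey}, in the compact version of Barahona~\cite{Bar} on which~\cite{SV} relies. We prove it directly, without Seymour's theorem, flows or LP duality. The key step, looking at an end of a cheapest path, is taken from Seb\H{o}'s proof of Seymour's theorem on \(T\)-joins~\cite{Seb}.

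For the induction we allow loops and parallel edges, which form cycles of length one and two. Fix an arbitrary order of the two ends of each edge. For an edge \(f=ij\) and a vector \(\gamma\) indexed by the vertices, write \(\Delta_f\gamma=\gamma_i-\gamma_j\).

\begin{lemma}\label{lem:cons}
Costs \(c\in\R^F\) on a graph \((U,F)\) are conservative if and only if there are vectors \(\gamma^e\in\R^U\), one for each \(e\in F\), with
\begin{equation}\label{eq:pot}
  \sum_{e\in F\setminus\{f\}}|\Delta_f\gamma^e|\;\le\; c_f+\Delta_f\gamma^f\qquad\text{for all } f\in F.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:pot} holds, and let \(C\) be a cycle. Summing over \(f\in C\) and dropping the terms with \(e\notin C\) gives
\[
  c(C)\;\ge\;\sum_{e\in C}\Bigl(\,\sum_{f\in C\setminus\{e\}}|\Delta_f\gamma^e|-\Delta_e\gamma^e\Bigr)\;\ge\;0,
\]
by the triangle inequality along the path \(C\setminus\{e\}\), which joins the ends of \(e\).

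For the converse we use induction on \(|F|\). The vectors \(c\) for which \eqref{eq:pot} is solvable form a convex cone \(D\), and \(D\) contains every \(c\ge0\). The conservative vectors in a fixed closed orthant form a pointed polyhedral cone \(K\). It therefore suffices to show that \(c\in D\) when \(c\) spans an extreme ray of \(K\) and has a negative entry.

If \(c_f=0\) for some edge \(f\), contract \(f\) (or delete it, if it is a loop). Each cycle of the smaller graph is a cycle of the original graph, possibly after adding \(f\), so the costs stay conservative. Take a solution of \eqref{eq:pot} for the smaller graph, give both ends of \(f\) the values of the contracted vertex, and set \(\gamma^f=0\). This shows that \(c\in D\).

Now assume that \(c\) has no zero entry. Among all paths of minimum cost, choose \(P\) with the fewest edges. A negative edge is not a loop, so \(c(P)<0\). Let \(v\) be an end of \(P\), and let \(e\) be the edge of \(P\) at \(v\). By the choice of \(P\), each subpath \(P[u,v]\) with \(u\ne v\) has negative cost. In particular, \(c_e<0\).

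Define \(g\in\R^F\) to be \(-1\) on \(e\), \(1\) on the other non-loop edges at \(v\), and \(0\) elsewhere. Then \(g\in D\): let \(\gamma^e\) be plus or minus the unit vector of \(v\), so that \(\Delta_e\gamma^e=1\), and let all other \(\gamma^f\) be zero.

We claim that every cycle \(C\) with \(g(C)\ne0\) has \(c(C)>0\). Such a cycle is not a loop, passes through \(v\), and avoids \(e\).
\begin{itemize}
  \item If \(C\) meets \(P\) only in \(v\), let \(f\) be an edge of \(C\) at \(v\). Both \(P\cup\{f\}\) and \(P\cup(C\setminus\{f\})\) are paths, so \(c_f\ge0\) and \(c(C\setminus\{f\})\ge0\). Since \(c_f\neq0\), we get \(c(C)>0\).
  \item Otherwise, walk along \(P\) from \(v\) to the next vertex \(u\) of \(C\). As \(e\notin C\), the negative path \(P[u,v]\) forms a cycle with each of the two \(u\)--\(v\) paths in \(C\). Both therefore have positive cost, and \(c(C)>0\).
\end{itemize}
By the claim, and because \(c\) has no zero entry, both \(c+\varepsilon g\) and \(c-\varepsilon g\) lie in \(K\) for small \(\varepsilon>0\). Since \(c\) spans an extreme ray, it is a multiple of \(g\). The factor is positive, because \(c_e\) and \(g_e\) are both negative. Hence \(c\in D\).
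\end{proof}

Apply Lemma~\ref{lem:cons} to \(H=(U,F)\) with the costs \(c=c(p)\) from \eqref{eq:costs}, and bound each absolute value by a new variable. By Lemma~\ref{lem:apex}, and since core allocations are nonnegative, \(p\) lies in the core if and only if there are \(\gamma\) and \(\lambda\) with
\begin{equation}\label{eq:ext}
\begin{aligned}
  & p(N)=\nu(N),\qquad p\ge0,\\
  & -\lambda^e_f\le\Delta_f\gamma^e\le\lambda^e_f &&\text{for all distinct } e,f\in F,\\
  & \sum_{e\in F\setminus\{f\}}\lambda^e_f\le c_f(p)+\Delta_f\gamma^f &&\text{for all } f\in F.
\end{aligned}
\end{equation}
This system is linear in \((p,\gamma,\lambda)\). As \(|U|=n+1\) and \(|F|\le n+m\), it has \(O((n+m)^2)\) variables and constraints, and Theorem~\ref{thm:ext} follows.

\end{document}
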